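# Limits of Fixed Acquisition Rules in Pseudo-Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-Bayesian Optimization, introduced by Chen and Lam, assembles black-box optimizers from a predictor, an uncertainty quantifier and an acquisition function. Its axioms give convergence but no rate. We determine how fast such optimizers can be when the objective falls off from its maximizer like an unknown power $\alpha$ of the distance. Grid search then has regret $n^{-\alpha/d}$. We show that switching among $m$ fixed rules with local predictors can guarantee regret $O(n^{-s\alpha/d})$ for all $\alpha$ if and only if $s$ is at most the positive root of $s^m=(1+s)^{m-1}$. Thus one rule cannot beat grid search uniformly, and two rules improve its exponent by exactly the golden ratio. We also characterize all rate profiles attainable by one rule, and prove a version of the lower bound for Matérn Gaussian process posteriors. An acquisition function that keeps changing escapes these limits and converges exponentially.

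## 1 Introduction

Bayesian optimization (BO) scores each candidate point by its predicted value and its uncertainty, and evaluates the candidate with the highest score. Chen and Lam [1] showed that convergence of this scheme does not require a Gaussian process (GP). Their framework, Pseudo-Bayesian Optimization (PseudoBO), has three ingredients: a locally consistent *surrogate predictor* (SP), an *uncertainty quantifier* (UQ) with the sequential no-empty-ball (SNEB) property, and an *acquisition function* (AF) with the improvement property. Any such combination converges. They list admissible ingredients in a "cookbook" and leave rates open.

Our goal is to find how far this guarantee can be improved by choosing the ingredients well. We consider objectives whose gap to the optimum is comparable to $\|x-x^*\|^\alpha$. These are not inherently hard: tree search attains regret $e^{-cn/\log n}$ on them without knowing $\alpha$ [4]. One might therefore expect a well-designed AF, or a small portfolio of AFs, to come close.

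Our main result is that none does. Call $s$ the *speed-up* of an algorithm if its regret is $n^{-s\alpha/d}$. For portfolios of $m$ fixed rules with local predictors, the best speed-up valid for all $\alpha$ is the root $s_m$ of $s^m=(1+s)^{m-1}$, in every dimension.

| $m$ | 1 | 2 | 3 | 4 | large |
|---|---|---|---|---|---|
| $s_m$ | 1 | 1.618 | 2.148 | 2.630 | $\sim m/\log m$ |

The lower bound allows arbitrary monotone AFs and arbitrary adaptive, randomized switching. The hard objective is a single function, independent of the budget. The matching algorithms satisfy the axioms of [1] and use only nearest neighbor prediction and minimum distance.

Section 2 reviews related work. Section 3 states the exact limits. Section 4 identifies the ingredients they cover and treats two nonlocal predictors. Section 5 concludes. Proofs are in the Appendices.

## 2 Related Works

### 2.1 Literature on Surrogates and Acquisition Rules

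**Surrogates beyond GP.** Following [1], Zhu et al. [16] analyze kernel regression with density-based exploration under noise, and Bafna et al. [3] verify PseudoBO axioms for a nearest neighbor surrogate. These works give guarantees for particular algorithms, whereas we bound an entire design space.

**Portfolios and Cycling.** GP-Hedge [9] selects adaptively among finitely many AFs. Radial basis function methods cycle their exploration parameter [6, 13]. Our results quantify the benefit of each additional rule. They do not apply directly to [6, 13], whose rules also use global statistics of the data.

### 2.2 Literature on Convergence Theory

**GP-Based Methods.** Vazquez and Bect [15] prove consistency of expected improvement (EI). Bull [5] gives rates and minimax lower bounds in the reproducing kernel Hilbert space (RKHS). Neither addresses adaptation to the shape of the peak.

**Adaptation.** The closest earlier observation is due to Munos [11]. His fixed index DOO converges exponentially when tuned to the right $\alpha$, but its guarantee becomes polynomial when smoothness is underestimated. SOO [11] and SequOOL [4] replace the index by a schedule over depths and achieve $e^{-c\sqrt n}$ and $e^{-cn/\log n}$. We know of no earlier bound excluding a better index, or finitely many indices. Exact adaptation frontiers are known for cumulative regret under noise [7, 10], where the obstruction is statistical. Here observations are exact, and the obstruction is that a fixed ranking must be transitive.

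## 3 Theory of Fixed Acquisition Rules

We maximize a continuous $f$ on $\mathcal X=[0,1]^d$ from exact evaluations, starting at an arbitrary $x_1$. Write
$$X_n=\{x_1,\dots,x_n\},\qquad M_n=\max_{X_n}f,\qquad \Delta_n(x)=\min_{y\in X_n}\|x-y\|,\qquad f^*=\max_{\mathcal X} f .$$
Balls $B(z,\rho)$ are closed, and $\Phi$ is the standard normal distribution function.

### 3.1 Peaks and Speed-Up

For $\alpha>0$, the class $\mathcal P_\alpha$ of *peaks of order $\alpha$* consists of the continuous $f$ for which there are $x^*$ and $K\ge1$ with
$$K^{-1}\|x-x^*\|^\alpha\le f^*-f(x)\le K\|x-x^*\|^\alpha\qquad(x\in\mathcal X).$$
Such functions may have many local maxima. Kinks have order 1 and nondegenerate smooth interior maxima have order 2. The *speed-up* of an algorithm is
$$s(\alpha)=\sup\{s\ge0:\ \mathbb E[f^*-M_n]=O(n^{-s\alpha/d})\text{ for every }f\in\mathcal P_\alpha\}.$$
The expectation is over the algorithm's random seed. The implied constant may depend on $f$.

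### 3.2 Fixed Rules and Portfolios

As in [1], a rule consists of an SP $\hat f_n$, a UQ $\hat\sigma_n\ge0$ and an AF $g$. It selects
$$x_{n+1}\in\operatorname*{arg\,max}_{x\in\mathcal X}\ g\big(\hat f_n(x)-M_n,\ \hat\sigma_n(x)\big).\tag{1}$$
The monotone transformation $\zeta$ of [1] is absorbed into $g$. We impose one condition on each ingredient.

**Assumption 3.1 (Locality of SP).** There are $k,\kappa\ge1$ with the following property. If $B(x,\rho)$ contains $k$ points of $X_n$, and all values observed in $B(x,\kappa\rho)$ equal $v$, then $\hat f_n(x)=v$.

The SP may be nonlinear, and it is unrestricted where the nearby data are not constant.

**Assumption 3.2 (SNEB property of UQ with a gauge).** There is a strictly increasing $\varphi:(0,\infty)\to(0,\infty)$ such that, for each $\varepsilon\in(0,1)$, there are $k,\kappa,\rho_0$ for which the following hold for all $\rho\le\rho_0$, all objectives and all query sequences.

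1. If $\Delta_n(x)\ge\rho$, then $\hat\sigma_n(x)\ge\varphi(\rho^{1+\varepsilon})$.
2. Let $f$ be constant on $B(z,\kappa\rho)\subset\mathcal X$. Among any $k$ steps $n\le\rho^{-1/\varepsilon}$ with $x_{n+1}\in B(z,\rho)\setminus X_n$, at least one has $\hat\sigma_n(x_{n+1})\le\varphi(\rho^{1-\varepsilon})$.

These are quantitative counterparts of the two parts of SNEB. Uncertainty is large in an empty ball and becomes small under repeated sampling of a ball, both measured by the same gauge $\varphi$.

**Assumption 3.3 (Step-independent monotone AF).** The function $g(p,q)$ does not depend on $n$. It is nondecreasing in $p$, and strictly increasing in $q\ge0$ for each $p\le0$.

A rule satisfying Assumptions 3.1–3.3 is a *fixed rule*. An *$m$-portfolio* has $m$ fixed rules, possibly with different SPs and UQs, and applies (1) for one of them at each step. The choices of rule and maximizer may be any measurable functions of the history and the seed. We assume the required maximizers exist.

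### 3.3 Exact Limits

**Theorem 3.4 (Optimal speed-up of $m$ rules).** Let $I\subset(0,\infty)$ be unbounded or accumulate at zero, and let $s_m$ be the positive root of $s^m=(1+s)^{m-1}$.

- Every $m$-portfolio has $\inf_{\alpha\in I}s(\alpha)\le s_m$.
- There are $m$ fixed rules which, used in rotation, give $f^*-M_n=O(n^{-s_m\alpha/d})$ for every $\alpha>0$ and $f\in\mathcal P_\alpha$.

To see the mechanism, suppose the incumbent lies on a plateau of radius $b$. The true peak may hide in a nearby depression of depth about $b^\alpha$. To find it in time, some rule must prefer that depression both to tiny holes in the plateau and to large holes on lower terraces. The preferences required by different orders form cycles, and no single rule can contain a cycle.

For one rule, these cycles are the only obstruction. We use the convention $1/\infty=0$.

**Theorem 3.5 (Attainable profiles of one rule).** Let $I\subset(0,\infty)$ and $S:I\to(0,\infty]$. Some fixed rule has $s(\alpha)\ge S(\alpha)$ on $I$ if and only if
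$$\prod_{i=1}^{\ell}S(\alpha_i)\Big(1-\frac{\alpha_{i-1}}{\alpha_i}\Big)\le1+\frac1{S(\alpha_0)}\tag{2}$$
for all $\ell\ge1$ and $\alpha_0<\dots<\alpha_\ell$ in $I$.

For example, the exact trade-off between orders 1 and 2 is $s(2)\le2+2/s(1)$. A rule that is superpolynomial on $\mathcal P_1$ cannot improve the exponent in $n^{-4/d}$ on $\mathcal P_2$. A rule that is superpolynomial on $\mathcal P_2$ has no polynomial rate at all on $\mathcal P_1$.

Rates remain polynomial when the order is known to lie in a short interval.

**Theorem 3.6 (Restricted sets of orders).**

- An $m$-portfolio has $s(\alpha)=\infty$ for at most $m$ orders. Any $m$ prescribed orders can be attained.
- Let $a>0$ and $R>1$, with $R\le2$ or $m\ge R^2$. The largest value of $\inf_{a\le\alpha\le Ra}s(\alpha)$ over $m$-portfolios is the positive root of $(1-R^{-1/m})s^2=s+1$. As $m\to\infty$, it is asymptotic to $m/\log R$.

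### 3.4 Step-Dependent Acquisition

The improvement property of [1] allows a sequence $g_n$ of AFs, subject to two conditions:

- $\liminf g_n(p_n,q_n)>0$ whenever $\liminf p_n>-\infty$ and $\liminf q_n>0$.
- $g_n(p_n,q_n)\to0$ whenever $\limsup p_n\le0$ and $q_n\to0$.

All AFs constructed here have this property. Using infinitely many of them removes the polynomial barrier.

**Proposition 3.7 (Exponential convergence with a changing AF).** There is a sequence of monotone AFs with the improvement property such that PseudoBO with nearest neighbor SP and UQ $\Delta_n$ has $f^*-M_n\le C_fe^{-c_fn}$, with $c_f>0$, for every $f\in\bigcup_\alpha\mathcal P_\alpha$.

The schedule adapts the depth-by-depth idea of SequOOL [4]. It shows that the limits above come from fixing the AFs, and not from the simplicity of the SP or UQ.

## 4 Coverage of the PseudoBO Cookbook

### 4.1 SP with Locality

Let $d_k(x)$ be the distance from $x$ to its $k$-th nearest evaluated point. Assumption 3.1 holds for any predictor that uses only the observations in $B(x,\kappa d_k(x))$ and reproduces constants. Examples are nearest neighbor prediction, local polynomial regression with a nearest neighbor bandwidth, ordinary kriging on the $k$ nearest points, and convex combinations of these.

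### 4.2 UQ with a Gauge

For a base predictor $\sum_iw_i(x)f(x_i)$ and a random function $r$, the randomized prior UQ $\sigma_{\rm RP}(x)$ of [1] is the standard deviation of $r(x)-\sum_iw_i(x)r(x_i)$.

**Proposition 4.1 (Gauges of cookbook UQs).** Assumption 3.2 holds in the following cases.

1. $\hat\sigma_n=a\Delta_n+(1-a)\sigma_{\rm RP}$ with $0<a\le1$, and $\varphi(h)=h$. Here the $w_i$ are convex weights depending only on the design and supported in $B(x,\kappa d_k(x))$, and $r$ is Lipschitz in mean square.
2. $\hat\sigma_n$ is the posterior standard deviation of a fixed Matérn GP of any smoothness $\nu>0$, and $\varphi(h)=h^\nu$.
3. Either UQ is multiplied by a sequence $c_n=n^{o(1)}$ with $\inf c_n>0$.

### 4.3 AF with Monotonicity

EI, probability of improvement with a positive margin, the function $p+q$, and their convex combinations satisfy Assumption 3.3. The upper confidence bound $p+c_nq$ with the usual logarithmic schedule is covered by moving $c_n$ into the UQ.

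### 4.4 Two Nonlocal Predictors

The GP posterior mean does not satisfy Assumption 3.1, but the lower bound survives on a slightly larger class. Let $\bar{\mathcal P}_\alpha$ contain the continuous functions with a unique maximizer $x^*$ and $f^*-f(x)=\|x-x^*\|^{\alpha+o(1)}$ as $x\to x^*$. Let $\bar s(\alpha)$ be the speed-up on this class.

**Theorem 4.2 (Limit for GP portfolios).** Fix a centered Matérn GP with $\nu+d/2$ an integer. Suppose an algorithm switches among $m$ AFs satisfying Assumption 3.3, applied to the posterior mean and standard deviation. Multipliers as in Proposition 4.1 are allowed. Then $\inf_{\alpha>0}\bar s(\alpha)\le s_m$.

The hard objectives here have small order and lie outside the RKHS. We do not know whether GP rules attain $s_m$ for $m\ge2$.

The experiments in [1] use Gaussian kernel regression with a fixed bandwidth. With the minimum distance UQ and exact maximization of EI, this predictor gains nothing in the exponent.

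**Proposition 4.3 (Fixed bandwidth).** Let the SP be Nadaraya–Watson regression with a fixed positive continuous kernel, the UQ be $\Delta_n$, and the AF be EI. For every objective, the points $x_1,\dots,x_n$ are $cn^{-1/d}$-separated, with $c>0$ independent of $f$. Moreover $s(\alpha)=1$ for all $\alpha$.

## 5 Conclusion and Future Works

We have found the exact rate limit of finitely many fixed rules in PseudoBO. It is polynomial for every choice of local predictor, gauge and monotone AF, whereas a changing AF gives exponential convergence from the simplest ingredients.

The lower bounds do not cover trust regions, random candidate sets, Thompson sampling, or refitting that changes the UQ by a power of $n$. It would be useful to know which of these remove the barrier. The corresponding limit for GP rules on objectives inside the RKHS also remains open.

# Appendices

Positive constants $c,C$ may change between occurrences. They never depend on $n$, on the scale $b$, or on a phase index.

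Our algorithms use $\hat\sigma_n=\Delta_n$ and $\hat f_n(x)=f(\pi_n x)$, where $\pi_nx$ is a nearest evaluated point, with ties resolved toward the larger value. For a monotone AF, (1) is then attained at a farthest point of some closed Voronoi cell. We repeatedly use the following volume bound.

**(P)** Queries with $\Delta_n(x_{n+1})\ge r$ are $r$-separated, so at most $(1+2\rho/r)^d$ of them lie in a ball of radius $\rho$.

## A.1 Three Lemmas

Fix $\beta>0$ and a smooth nondecreasing $\chi$ that is 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. Let $F$ be smooth with maximum $V$, and equal to a constant $v$ on $B(z,\rho)\subset\mathcal X$. With $t=\|x-z\|$, we define two operations on this ball. Both preserve smoothness.

- A *raise* with radius $r\le\rho/4$ replaces $F$ by $V+\rho^\beta-H(t)$, where
$$H(t)=(1-\chi(t/\rho))\,\chi(t/2r)\,t^\beta+\chi(t/\rho)(V+\rho^\beta-v).$$
The result equals its maximum $V+\rho^\beta$ on the *top* $B(z,r)$.
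- A *dig* of depth $h$ subtracts $h(1-\chi(t/\rho))$. The result is constant on the *floor* $B(z,\rho/2)$.

**Lemma A.1 (Nested peaks).** Starting from $F=0$, perform raises $i=1,2,\dots$ on balls $B_i=B(z_i,\rho_i)$ with radii $r_i$, where $B_{i+1}\subset B(z_i,r_i)$. After raise $i$, allow one dig of depth at most $2r_i^\beta$ inside its top. Let $V_i$ be the maximum after raise $i$, and put $C_\beta=(1-4^{-\beta})^{-1}$. The limit $f$ is continuous and
$$\rho_{i+1}^\beta\le f^*-V_i\le C_\beta r_i^\beta.\tag{3}$$
If $\inf_i\rho_{i+1}/r_i>0$, then $f\in\mathcal P_\beta$. If $\log\rho_{i+1}/\log r_i\to1$, then $f\in\bar{\mathcal P}_\beta$.

*Proof.* Since $\rho_{i+1}\le r_i\le\rho_i/4$, the modifications are summable in sup norm. The balls shrink to a point $x^*$ with $f(x^*)=\lim V_i=f^*$. Thus $f^*-V_i=\sum_{j>i}\rho_j^\beta$, which gives (3).

Let $x\in B_i\setminus B_{i+1}$ with $i\ge2$, and put $t=\|x-z_i\|$. The point $x^*$ lies in every top, and $H(t)\ge t^\beta$ for $t\ge2r_i$. Hence the distance and the gap lie in these ranges:

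| Region | $\lVert x-x^*\rVert$ | $f^*-f(x)$ |
|---|---|---|
| $t\le2r_i$ | $[3\rho_{i+1}/4,\ 3r_i]$ | $[\rho_{i+1}^\beta,\ Cr_i^\beta]$ |
| $2r_i\le t\le\rho_i/2$ | $[t/2,\ 2t]$ | $[t^\beta,\ Ct^\beta]$ |
| $t\ge\rho_i/2$ | $[\rho_i/4,\ 2\rho_i]$ | $[c\rho_i^\beta,\ Cr_{i-1}^\beta]$ |

Outside $B_2$, both lie between positive constants. Both membership claims follow. ∎

For rule $j$ of a portfolio, write $G_j(u,h)=g_j(-u,\varphi_j(h))$. It is nonincreasing in $u\ge0$ and strictly increasing in $h$. The next proof uses a resisting oracle [12].

**Lemma A.2 (Forced preferences).** Let $0<s<s(\beta)$, let $T\subset(0,1)$ be finite, and let $\varepsilon\in(0,1)$. For every sufficiently small $b>0$, some rule $j$ satisfies both
$$G_j(b^\beta,b^{1-\varepsilon})\ge G_j(b^{\beta t},b^{t+1/s+\varepsilon})\quad\text{for all }t\in T,\tag{4}$$
$$G_j(b^\beta,b^{1-\varepsilon})\ge G_j(0,b^{1+1/s+\varepsilon}).\tag{5}$$

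*Proof.* Call $b$ *bad* if no rule does, and suppose there are arbitrarily small bad $b$. We construct $f\in\mathcal P_\beta$ showing that $s(\beta)\le s$.

*Geometry.* Choose $0<\varepsilon'\le s/d$ with $\varepsilon'(1+1/s)<\varepsilon$. Let $k_0,\kappa$ serve for all rules in Assumption 3.1 and in Assumption 3.2 at $\varepsilon'$. Put $k=mk_0$ and $\eta=1/(48\kappa k)$.

Give each ball $B(z,r)$ two *probes* $B(z\pm re_1/2,\ r/(12\kappa))$. The *zone* of a probe is the concentric ball of radius $r/4$. The two zones are disjoint and lie in $B(z,r)$. In each probe fix $2k$ disjoint balls of radius $\eta r$, called *cells*. A probe is *filled* if it contains at least $k$ evaluated points. If a probe is filled and the objective is constant on its zone, every SP is exact on that probe. This is Assumption 3.1 with $\rho$ equal to the probe's diameter.

*One stage.* We are given a function and a *target* ball on which it is constant, initially $F=0$ and any ball in $\mathcal X$. Write $T=\{t_1<\dots<t_L\}$ and $t_{L+1}=1$. Take a sufficiently small bad $b$, and set
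$$N=\lfloor b^{-d/s}\rfloor,\qquad r_i=(2C_\beta)^{-1/\beta}b^{t_i}\ \ (i\le L),\qquad r_{L+1}=b.$$
Fix the seed. For $i=1,\dots,L+1$, do the following.

1. Raise the target with radius $r_i$.
2. Run the algorithm from the start on the resulting function. Stop at the first time $n_i$ at which a probe of the new top is filled, or at $n_i=N$ if that comes first.
3. At most one probe is filled at time $n_i$. Take the first empty cell of an unfilled probe as the new target.

Later modifications occur inside that cell. They change neither the first $n_i$ observations nor the zone of the filled probe, if there is one. Also $n_1\le\dots\le n_{L+1}$, because each new top is empty at the preceding stopping time.

Finally, dig the last target to depth $2b^\beta$. Let $F$ be the result, $V$ its maximum, and $U$ a fixed probe of the floor.

*Claim: in the run on $F$, $U$ contains fewer than $2k$ points at time $N$.* Suppose not. Then $n_{L+1}<N$, so each top has a filled probe $U_i$ before $U$ is first visited.

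Consider the steps that add the $(k+1)$-th through $2k$-th distinct points to $U$. Some rule $j$ is used in at least $k_0$ of them. The radius of $U$ is at most $b$, and $N\le b^{-1/\varepsilon'}$. By Assumption 3.2, one of these steps $n$ has $\hat\sigma_n(x_{n+1})\le\varphi_j(b^{1-\varepsilon})$. At that step $M_n=V$ and $\hat f_n(x_{n+1})=V-2b^\beta$. The chosen point therefore scores at most $G_j(b^\beta,b^{1-\varepsilon})$.

By comparing volumes, each $U_i$ contains a point $y_i$ with
$$\Delta_n(y_i)\ge cr_iN^{-1/d}\ge cb^{t_i+1/s}.$$
Hence $\hat\sigma_n(y_i)\ge\varphi_j(b^{t_i+1/s+\varepsilon})$ for small $b$. The SP is exact at $y_i$. As in (3), $\hat f_n(y_i)-M_n\ge-b^{\beta t_i}/2$ for $i\le L$, and this difference is zero for $i=L+1$. Since $x_{n+1}$ maximizes the score, rule $j$ satisfies (4) and (5). This contradicts the choice of $b$ and proves the claim.

*Removing the seed.* By the claim, $U$ has a cell that is empty at time $N$. Make the first such cell the new target. Its radius is $\eta^2b/2$.

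The stage's outcome is a sequence of $L+2$ cells, from a list of at most $(4k)^{L+2}$ sequences that does not depend on the seed. Keep the most probable outcome. For every seed producing it, every function that agrees with $F$ outside the new target has $M_N\le V$.

Repeat the stage with bad scales tending to zero. By Lemma A.1 the limit $f$ belongs to $\mathcal P_\beta$. At each stage's horizon, (3) gives
$$\mathbb E[f^*-M_N]\ge(4k)^{-L-2}(\eta^2b/2)^\beta\ge cN^{-s\beta/d},$$
with $c$ independent of the stage. Hence $s(\beta)\le s$, a contradiction. ∎

Call a triple $(\alpha,s,J)$ *admissible* if $0<s<s(\alpha)$ and $J>0$. A *conflict* is a sequence of triples $(\alpha_i,s_i,J_i)$, $0\le i\le\ell$, with $\alpha_0<\dots<\alpha_\ell$ and
$$\frac{J_i}{J_{i-1}}<s_i\Big(1-\frac{\alpha_{i-1}}{\alpha_i}\Big)\quad(1\le i\le\ell),\qquad\frac{J_\ell}{J_0}>1+\frac1{s_0}.\tag{6}$$

**Lemma A.3 (Coloring).** For an $m$-portfolio, every finite set of admissible triples has an $m$-coloring with no monochromatic conflict.

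*Proof.* Let $T$ contain all ratios $\alpha'J'/(\alpha J)<1$ formed from two triples in the set. Take $\varepsilon$ small, and then $b$ small. Color $(\alpha,s,J)$ by a rule supplied by Lemma A.2 for order $\alpha$, speed $s$ and scale $b^J$.

Suppose a conflict has color $j$, and put $E_i=G_j(b^{\alpha_iJ_i},b^{J_i(1-\varepsilon)})$. For $t=\alpha_{i-1}J_{i-1}/(\alpha_iJ_i)$ we have
$$E_i\ge G_j\big(b^{\alpha_{i-1}J_{i-1}},\,b^{J_i(t+1/s_i+\varepsilon)}\big).$$
This is (4) if $t<1$, and follows from (5) and monotonicity if $t\ge1$. By (6), $J_i(t+1/s_i)<J_{i-1}$. Thus $E_i>E_{i-1}$ when $\varepsilon$ is small enough, and one $\varepsilon$ serves for all of the finitely many conflicts. But (5) and (6) also give
$$E_0\ge G_j\big(0,b^{J_0(1+1/s_0+\varepsilon)}\big)>E_\ell,$$
a contradiction. ∎

## A.2 Proof of Theorem 3.4

The defining equation is $s=(1+1/s)^{m-1}$, which has exactly one positive root.

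*Lower bound.* Suppose $s_m<s'<s<\inf_Is(\alpha)$, and put $\gamma=1+1/s$. Then $\gamma^{m-1}<s'$. Choose a large integer $A$, put $A'=(m-1)A+1$, and take $z$ slightly above $\gamma^{1/A}$, so that
$$z^A>\gamma,\qquad z^{A'}<s'.$$
Choose $P$ with $mA(P+A')/(mA+1)<P$. Choose $Pm^P$ orders in $I$ so widely spaced that $s(1-\alpha/\beta)\ge s'$ for any two of them with $\alpha<\beta$.

Apply Lemma A.3 to the triples $(\alpha,s,z^i)$ with $0\le i<P$. Each order induces a coloring of $\{0,\dots,P-1\}$, and some $P$ orders induce the same one. Split each class of this coloring into maximal runs whose successive elements differ by at most $A'$.

Suppose every run has diameter less than $A$. Then a run has at most $A$ elements and is followed by $A'$ integers not of its color. Each color thus has at most $A(P+A')/(A+A')$ elements. Since $A+A'=mA+1$, the total is less than $P$, which is impossible.

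So some run $i_0<\dots<i_\ell$ has diameter at least $A$. Attach to its elements increasing orders among the $P$ with the common coloring. The resulting triples form a monochromatic conflict, a contradiction.

*Upper bound.* Put $s=s_m$, $\gamma=1+1/s$ and $a_w=2^{-\gamma^w}$ for $w\ge0$. For $0\le j<m$ and $q>0$, let $w_j(q)$ be the least $w\ge0$ with $w\equiv j\pmod m$ and $q\ge a_w$. Define
$$g_j(p,q)=2^{-w}\big(1+\Phi(p+qe^{-1/a_w})\big),\quad w=w_j(q),\qquad g_j(p,0)=0.$$
These AFs satisfy Assumption 3.3 and the improvement property. A smaller $w_j(q)$ always scores higher.

Let $f\in\mathcal P_\alpha$. Phase $w$ consists of the steps with $a_w\le\Delta_n(x^*)<a_{w-1}$. Whenever $\Delta_n(x^*)\ge a_w$, rule $j\equiv w$ selects a point $x$ with $q=\Delta_n(x)\ge a_w$. By (P), this lasts only finitely many steps.

Consider a step of that rule in phase $w\ge m$. There are two cases.

- If $w_j(q)<w$, then $q\ge a_{w-m}=a_{w-1}^{1/s}$, since $\gamma^{m-1}=s$. By (P), there are at most $Ca_{w-1}^{-d/s}$ such steps.
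- If $w_j(q)=w$, comparison with $x^*$ gives
$$f(\pi_nx)\ge f(\pi_nx^*)-\sqrt d\,e^{-1/a_w}\ge f^*-Ca_{w-1}^\alpha .$$
So $\|x-x^*\|\le q+Ca_{w-1}$. Summing (P) over dyadic ranges of $q\ge a_w$ bounds the number of these steps by $C\log(1/a_w)+C(a_{w-1}/a_w)^d\le Ca_{w-1}^{-d/s}$.

The rule is used every $m$ steps. Summing over phases, a step $n$ in phase $w$ satisfies $n\le Ca_{w-1}^{-d/s}$. Therefore $f^*-M_n\le Ka_{w-1}^\alpha\le Cn^{-s\alpha/d}$. ∎

## A.3 Proof of Theorem 3.5

*Necessity.* If (2) fails, it still fails for some finite positive $s_i<S(\alpha_i)$. Choose each $J_i/J_{i-1}$ slightly below $s_i(1-\alpha_{i-1}/\alpha_i)$. This is a conflict, contradicting Lemma A.3 with $m=1$.

*Sufficiency.* For $\beta\in I$, let $J(\beta)$ be the supremum of the left side of (2) divided by its right side, over chains ending at $\beta$. Include $\ell=0$, with empty product 1. By (2), $0<J(\beta)\le1$. The trivial chain and extension of chains give
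$$\frac1{J(\beta)}-1\le\frac1{S(\beta)},\qquad J(\alpha)\Big(1-\frac\alpha\beta\Big)\le\frac{J(\beta)}{S(\beta)}\quad(\alpha<\beta).\tag{7}$$
Let $\bar q=\min(q,1)$ and $\omega(q)=\bar q\log(e/\bar q)$. Define $g(p,0)=0$ and
$$g(p,q)=e^{-1/q}+\sup\{\bar q^{\,1/J(\alpha)}:\ \alpha\in I,\ -p\le\omega(q)^\alpha\},$$
with $\sup\emptyset=0$. This satisfies Assumption 3.3. It has the improvement property because $e^{-1/q}\le g\le e^{-1/q}+q$.

Let $f\in\mathcal P_\beta$ with $\beta\in I$. Phase $i$ consists of the steps with $2^{-i-1}<\Delta_n(x^*)\le2^{-i}$. Each phase is finite, by the last two inequalities and (P). For large $i$ we have $K\Delta_n(x^*)^\beta\le\omega(\Delta_n(x^*))^\beta$, so $x^*$ scores more than $2\lambda$, where $\lambda=\frac12\,2^{-(i+1)/J(\beta)}$.

Let the selected point $x$ have arguments $(p,q)$. By (P), at most $Ci^d$ steps have $e^{-1/q}\ge\lambda$. At every other step $q<1$, and some $\alpha\in I$ satisfies $q>\lambda^{J(\alpha)}\ge\lambda$ and $-p\le\omega(q)^\alpha$. Since $f^*-M_n\le K2^{-i\beta}$,
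$$\|x-x^*\|\le q+C\big(2^{-i}+\omega(q)^{\alpha/\beta}\big).$$
By (7), $2^{-i}/q\le C2^{i/S(\beta)}$. If $\alpha\ge\beta$, then $\omega(q)^{\alpha/\beta}\le Ciq$. If $\alpha<\beta$, then (7) gives
$$\omega(q)^{\alpha/\beta}\le Ciq\,\lambda^{-J(\alpha)(1-\alpha/\beta)}\le Ciq\,2^{i/S(\beta)}.$$
In both cases $\|x-x^*\|\le Ci2^{i/S(\beta)}q$, with $C$ independent of $\alpha$.

There are $O(i)$ dyadic ranges of $q$. By (P), phase $i$ has at most $Ci^{d+1}2^{id/S(\beta)}$ steps. Its regret is at most $K2^{-i\beta}$, so summing over phases gives $s(\beta)\ge S(\beta)$.

The count is unaffected by queries from other rules. The conclusion therefore also holds when this rule is used once every $m$ steps. ∎

## A.4 Proof of Theorem 3.6

Suppose $s(\alpha_i)=\infty$ for $\alpha_0<\dots<\alpha_m$. For large $s$, every two of the $m+1$ triples $(\alpha_i,s,2^i)$ form a conflict, contradicting Lemma A.3. Conversely, (2) is vacuous for a single order. Rotating $m$ rules from Section A.3 attains any $m$ orders.

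For the second part, let $\theta=R^{-1/m}$, let $s_*$ be the stated root, and put $\gamma=1+1/s_*=s_*(1-\theta)$. The hypotheses give $\theta\ge1/2$. Also $\gamma\le2-\theta\le1/\theta$. Put $\alpha_i=a\theta^{-i}$ for $0\le i\le m$.

*Lower bound.* We claim that $\gamma^k\le s_*(1-\theta^k)$ for $1\le k\le m$. Equality holds at $k=1$. The left side is convex in $k$ and the right side is concave, so it suffices to check $k=m\ge2$.

The sum $1+\theta+\dots+\theta^{m-1}$ is at least $\max(2\theta,m/R)$. Under either hypothesis this is at least $R\theta=\theta^{-(m-1)}\ge\gamma^{m-1}$. Multiplying by $\gamma$ proves the claim.

Consequently, for $s>s_*$, every two of the triples $(\alpha_i,s,\gamma^i)$ form a conflict. By Lemma A.3 they cannot all be admissible.

*Upper bound.* We check (2) for the constant profile $s_*$ on each interval $[\alpha_{i-1},\alpha_i]$. For $\ell=1$ it follows from $s_*(1-\theta)=\gamma$. For $\ell\ge2$, the arithmetic-geometric mean inequality bounds the product by $(s_*(1-\theta^{1/\ell}))^\ell$, and
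$$s_*(1-\theta^{1/\ell})\le\frac{\gamma}{1+\sqrt\theta}\le1.$$
Rotate the $m$ resulting rules. ∎

## A.5 Proof of Proposition 3.7

Put $r_j=2^{1-j}\sqrt d$ and $h_n=2\sqrt d\,(2/n)^{1/d}$. For odd $n$, let $g_n(p,q)=q$. For even $n$, write $n=2^i(2l-1)$, put $j=\lceil l/2^i\rceil$, and let
$$g_n(p,q)=q\,\mathbf 1\{q>h_n\}+h_n\big(\mathbf 1\{q\ge r_j\}+\Phi(p+qe^{-1/r_j})\big).$$
We call this a step of phase $j$ of stream $i$. Each such phase has $2^i$ steps.

The improvement property follows from $q\mathbf 1\{q>h_n\}\le g_n\le q+2h_n$. The points chosen at odd steps, together with $x_1$, are at least $n/2$ points separated by $\max\Delta_n$. By (P), $\max\Delta_n\le h_n$, so the first term of $g_n$ never acts.

Let $f\in\mathcal P_\alpha$, and fix a sufficiently large stream $i$. We show by induction that, after its phase $j$,
$$\Delta_n<r_j\quad\text{on }\mathcal X\cap B(x^*,2r_j).\tag{8}$$
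This is trivial for $j=0$. Suppose a point $x'$ violates (8) at a step of phase $j$. By induction, $\|\pi_nx'-x^*\|\le4r_j$. The selected point $x$ therefore has $q=\Delta_n(x)\ge r_j$ and $f^*-f(\pi_nx)\le Cr_j^\alpha$. Hence $\|\pi_nx-x^*\|\le2^kr_j$ for an integer $k\ge1$ depending only on $f$ and $d$.

We claim $q<2^kr_j$. This is clear if $j\le k$. Otherwise, if it failed, the point on the segment from $\pi_nx$ to $x$ at distance $r_{j-k}$ from $\pi_nx$ would violate (8) for phase $j-k$.

So $x\in B(x^*,2^{k+1}r_j)$, and (P) allows at most $(1+2^{k+2})^d$ such steps. Taking $2^i$ larger than this proves (8). Phase $j$ ends by step $2^{2i+1}j$, and the regret is then at most $Kr_j^\alpha$. ∎

## A.6 Proof of Proposition 4.1

*Part 1.* We have $\hat\sigma_n\ge a\Delta_n$, and Minkowski's inequality gives $\sigma_{\rm RP}(x)\le Cd_k(x)$. Once $B(z,\rho)$ contains $k$ points, $\hat\sigma_n\le C\rho$ on it. The factors $\rho^{\pm\varepsilon}$ absorb the constants.

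*Part 2.* The RKHS is $H^{\nu+d/2}(\mathbb R^d)$, and $\hat\sigma_n(x)$ is the dual-norm distance from the evaluation functional $\delta_x$ to the span of the previous ones. A smooth bump of height 1 and radius $\rho\le1$ has norm at most $C\rho^{-\nu}$. Thus $\Delta_n(x)\ge\rho$ implies $\hat\sigma_n(x)\ge c\rho^\nu$.

For the second condition we use a determinant argument, as in information gain bounds [14]. Take a noninteger $\nu'\in(0,\nu)$. By Sobolev embedding and Taylor's theorem, all $\delta_x$ with $x\in B(z,\rho)$ lie within $C\rho^{\nu'}$ of a common subspace of dimension $D=D(\nu',d)$.

For $k>D$ such functionals, all singular values are at most $C\sqrt k$, and all but $D$ are at most $C\sqrt k\rho^{\nu'}$. Their product equals the product of the successive distances to the span of the preceding functionals. Conditioning on further points only reduces these distances. So one of the $k$ steps has
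$$\hat\sigma_n(x_{n+1})\le C\sqrt k\,\rho^{\nu'(1-D/k)}.$$
Choose $\nu'$ and $k$ with $\nu'(1-D/k)>\nu(1-\varepsilon)$.

*Part 3.* Apply the preceding parts with $\varepsilon/2$. The multiplier lies between a positive constant and $\rho^{-o(1)}$ for $n\le\rho^{-1/\varepsilon}$, so it is absorbed. ∎

## A.7 Proof of Theorem 4.2

Write $\sigma$ for the posterior standard deviation at step $n$, $\Pi$ for kernel interpolation on $X_n$, and $\|\cdot\|_{\mathcal H}$ for the RKHS norm on $\mathbb R^d$. Then $|\Pi F-F|\le\sigma\|F\|_{\mathcal H}$. Since $\lambda=\nu+d/2$ is an integer, the inner product has the form $\sum_{|a|\le\lambda}c_a\int D^au\,D^av$ with $c_a>0$.

We use the following sampling inequality [2]. Let $\Omega$ be a ball of radius $R$, and let $w\in H^\lambda(\Omega)$ vanish on a subset of $\Omega$ with fill distance $h\le cR$. Then, with constants depending only on $d$ and $\lambda$,
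$$|w|_{H^l(\Omega)}\le Ch^{\lambda-l}|w|_{H^\lambda(\Omega)}\quad(0\le l<\lambda),\qquad\sup_\Omega|w|\le Ch^\nu|w|_{H^\lambda(\Omega)}.\tag{9}$$

We first prove Lemma A.2 for $\beta<\nu$ and $0<s<\bar s(\beta)$, with $\varphi(h)=h^\nu$ and with the argument $0$ in (5) replaced by $b^{\nu/s}$.

*Modified stage.* Fix $\delta\in(0,1)$ smaller than all gaps $t_{i+1}-t_i$. Put $\kappa=1$ and $\eta=b^\delta$. The cells of a probe of the $i$-th top are now $O(\eta^{-d})$ balls of radius $\eta r_i$ inside it, chosen so that every point of the probe is within $2\eta r_i$ of a cell center. A probe is filled when none of its cells is empty. Perform the raises and the dig as before, and let $U$ be the ball of radius $b^{1+3\delta}$ at the center of the floor.

Let $F_i$ be the function after raise $i$, and $F$ the function after the dig, both extended by zero. For $l\ge1$, the derivatives of order $l$ of a raise vanish on its top and are $O(t^{\beta-l})$ elsewhere in its ball. Integrating gives
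$$\|F_i\|_{\mathcal H}\le Cr_i^{\beta-\nu},\qquad\|F\|_{\mathcal H}\le Cb^{\beta-\nu-\nu\delta}.\tag{10}$$
Constants may depend on earlier stages and on $\delta$, but not on $b$.

*The selected point.* By Section A.6 there is $k=k(\delta)$ such that, among any $k$ new points in $U$, one has $\sigma\le b^{\nu(1+2\delta)}$. Suppose $U$ receives $k$ points by time $N$, and consider that step. By (10), the prediction error there is at most $b^\beta$. As before, all tops have filled probes $U_i$ and $M_n=V$. The selected point therefore scores at most $G_j(b^\beta,b^{1-\varepsilon})$, where $j$ is the active rule.

*Screening.* We show that later modifications barely affect predictions near the center of $U_i$, by the energy decay method used in [8]. The function $w=\Pi(F-F_i)$ vanishes on $X_n\cap U_i$. It is orthogonal to every function vanishing on $X_n$, and $\|w\|_{\mathcal H}\le Cb^{-2\nu}$.

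Let $\Omega\subset U_i$ be a concentric ball of radius $R\ge cr_i$. Its data have fill distance $O(\eta R)$. Take a smooth cutoff $\psi\ge0$ supported in $\Omega$, equal to 1 on the concentric half ball $\frac12\Omega$, with $|D^l\psi|\le CR^{-l}$. Since $\psi w$ vanishes on $X_n$, we have $\langle w,\psi w\rangle_{\mathcal H}=0$. The Leibniz rule and (9) give
$$\|w\|^2_{H^\lambda(\frac12\Omega)}\le C\|w\|_{H^\lambda(\Omega)}\sum_{l<\lambda}R^{l-\lambda}|w|_{H^l(\Omega)}\le Cb^\delta\|w\|^2_{H^\lambda(\Omega)}.$$
Iterate this a sufficiently large fixed number of times and apply (9). We obtain $|w|\le b^{\beta+\nu/s+1}$ on a concentric ball $U_i'$ of radius $cr_i$.

*The competitors.* The ball $U_i'$ contains an evaluated point, where $\sigma=0$. By volume it also contains a point with $\sigma\ge cb^{\nu(t_i+1/s)}$. By continuity, some $y_i\in U_i'$ has $\sigma(y_i)=b^{\nu(t_i+1/s+\varepsilon/2)}$. Then $\hat\sigma_n(y_i)\ge\varphi(b^{t_i+1/s+\varepsilon})$, and by (10),
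$$|\Pi F(y_i)-F(y_i)|\le\sigma(y_i)\|F_i\|_{\mathcal H}+|w(y_i)|\le b^{\beta t_i+\nu/s}.$$
So $\hat f_n(y_i)-M_n$ is at least $-b^{\beta t_i}$ for $i\le L$, and at least $-b^{\nu/s}$ for $i=L+1$. Rule $j$ thus satisfies (4) and the modified (5).

*Conclusion.* For bad $b$, it follows that $U$ has fewer than $k$ points at time $N$. One of $k$ fixed disjoint balls in $U$ of radius $b^{1+3\delta}/(2k)$ is then empty and becomes the target. The most probable outcome has probability at least $cb^{\delta d(L+1)}$.

Repeat the stage with $\delta\to0$, each time choosing $b$ sufficiently small after $\delta$. Lemma A.1 gives $f\in\bar{\mathcal P}_\beta$ with $\mathbb E[f^*-M_N]\ge N^{-s\beta/d-o(1)}$ along the horizons. This contradicts $s<\bar s(\beta)$ and proves the modified lemma.

The proof of Lemma A.3 now applies whenever all orders are below $\nu$ and $\alpha J\le\nu J'/s'$ for any two triples $(\alpha,s,J)$ and $(\alpha',s',J')$. Under this condition, $b^{\nu J'/s'}$ can replace $0$ in both uses of (5). In Section A.2 the orders are chosen last, so we may take them small enough to meet it. ∎

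## A.8 Proof of Proposition 4.3

Let $\tau\ge0$ be the margin of EI, and put $u(x)=M_n+\tau-\hat f_n(x)$. This is a weighted average of nonnegative numbers. Let $H$ be the squared ratio of the kernel's maximum to its minimum on $\mathcal X^2$. The weights at any two points differ by at most the factor $H$, so $u(x)\ge u(y)/H$.

EI equals $e(u,\Delta_n)$, where $e(u,q)=\mathbb E(qZ-u)_+$ with $Z$ standard normal. The function $e$ is homogeneous of degree one, nonincreasing in $u$, and strictly increasing in $q$. For $x=x_{n+1}$ and any $y$,
$$e(u(x),\Delta_n(x))\ge e(u(y),\Delta_n(y))\ge e\big(u(y)/H,\Delta_n(y)/H\big)\ge e\big(u(x),\Delta_n(y)/H\big).$$
Hence $\Delta_n(x_{n+1})\ge\max\Delta_n/H$. By volume, $\max\Delta_n\ge cn^{-1/d}$, which proves the separation. By (P), $\max\Delta_n\le Cn^{-1/d}$, so $s(\alpha)\ge1$.

For the reverse inequality, use Lemma A.1 with $\beta=\alpha$. A top of radius $r$ contains at most one query at time $N=\lfloor cr^{-d}\rfloor$. One of two fixed disjoint balls of radius $r/4$ inside it is therefore empty with probability at least $1/2$. Perform the next raise there. The limit lies in $\mathcal P_\alpha$ and has expected regret at least $cN^{-\alpha/d}$ at each of these times. ∎
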